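\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fbar}{\overline{\mathbb{F}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Locating the bad centres of a polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{14P05, 14N05, 90C23}

\begin{abstract}
The lower-boundedness of a real polynomial $p$ can be read from its tangency
values at a T-good centre. This paper asks whether a hypersurface of centres
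that are not T-good must come from a reflection symmetry of $p$.

In two variables the answer is yes for every polynomial. Unless $p$ is radial
or a function of one linear form, the bad centres are, up to a finite set,
exactly the points of its axes of symmetry. In any number of variables the
answer is yes when the complex gradient of $p$ grows faster than linearly.
Both results are sharp: in every dimension $n\geq 3$ there are coercive
polynomials, with no symmetry and with a gradient of at least linear growth,
whose bad centres fill curved hypersurfaces of arbitrarily high degree.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A centre $a\in\R^n$ is T-good for a real polynomial $p$ if $p$ takes pairwise
different values at its non-critical tangency points, real or complex, on a
sphere of infinitely large radius about $a$. Nguyen and Vu \cite{NV}
introduced this property because it reduces the lower-boundedness of $p$ to a
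Sturm count for one univariate polynomial. Their algorithm draws $a$ at
random, relying on the genericity of T-goodness \cite[Theorem 4.4]{NV}.
Genericity does not tell us where the other centres lie. We call those centres
\emph{bad}, and we call a hypersurface of them a \emph{wall}.

One source of walls is easy to see. Suppose that $p$ is invariant under the
reflection in a hyperplane, which we then call a \emph{mirror} of $p$. If the
centre is on the mirror, the tangency points off the mirror come in pairs with
equal values. We ask whether this is the only source:
\begin{center}
\textit{Is every wall of a polynomial a mirror?}
\end{center}
A point is bad exactly when it is the centre of a bitangent sphere for almost
every complex level set of $p$. So the question is whether the level sets of a
polynomial can share a curved component of their symmetry sets. Nothing
prevents this locally, and it does happen for rational functions of two
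variables (Example~\ref{ex:rational}).

Earlier work on the choice of the centre concerns the tangency variety, whose
role in optimization is developed in \cite{Pham}. For a generic centre it is a
smooth curve outside the critical set \cite[Lemma 2.4]{DTT}, and in the plane
it is a curve for all centres but at most one
\cite[Proposition 2.3]{Monsalve}. These results do not compare the values of
$p$ on different branches. The centres of the spheres bitangent to a single
variety form its symmetry set or bisector locus \cite{BGG,HW}, which is at
most a hypersurface \cite[Proposition 1.4]{RH}. Its local evolution in a
family of level curves is studied in \cite{DGGK}. The closest rigidity
statement we know is due to H\"agg and Shapiro \cite[Section 6]{HS}. They
study the zeros of derivatives of powers of a univariate complex polynomial,
and show that a support arc which stays fixed as the differentiation ratio
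varies forces a reflection symmetry of the roots. Their setting is logarithmic
potential theory, and we do not use their results. We have not found the
question above in the literature.

Our main result (Theorem~\ref{thm:plane}) is that, with no assumption on the
singularities of $p$ or on its behaviour at infinity,
\begin{center}
\textit{every wall of a polynomial in two variables is a mirror.}
\end{center}
Thus a bivariate polynomial without an axis of symmetry has only finitely many
bad centres. In $n$ variables we prove that walls and mirrors coincide
whenever $\|\nabla p(x)\|/\|x\|\to\infty$ on $\C^n$
(Theorem~\ref{thm:growth}). This covers all polynomials of degree at least
three with nonsingular leading form. For $n\geq3$, linear growth of the
gradient is not enough: the cylinder over any non-straight polynomially
parametrized plane curve is a wall of a polynomial with such growth and
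without any symmetry (Theorem~\ref{thm:curved}). We also give a coercive
sextic without symmetry for which the Sturm count gives the wrong answer on
half of a quadric cone (Example~\ref{ex:cone}).

Section~\ref{sec:pre} fixes the definitions, and Section~\ref{sec:walls}
derives a reflection law valid along every wall. Section~\ref{sec:plane}
treats the plane and Section~\ref{sec:growth} the growth condition. The curved
walls are constructed in Section~\ref{sec:curved}.

\section{Background and notations}\label{sec:pre}

Throughout, $n\geq2$ and $p\in\R[x_1,\dots,x_n]$ is non-constant. We write
$\langle x,y\rangle=\sum x_iy_i$ and $Q(x)=\langle x,x\rangle$ over any field,
and $\|x\|$ for the Hermitian norm on $\C^n$. The words \emph{generic},
\emph{dense} and \emph{dominant} refer to the Zariski topology.

\subsection{Tangency points and T-goodness}
Let $\F$ be the real closed field of real Puiseux series in a positive
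infinitesimal $\varpi$, and let $\Fbar$ be its algebraic closure. For
$a\in\C^n$, the set of non-critical tangency points is
\[
\Delta(p,a)=\big\{x\in\Fbar^n \mid \varpi Q(x-a)=1,\
\nabla p(x)=\lambda(x-a)\text{ for some }\lambda\neq0\big\}.
\]
The set $p(\Delta(p,a))$ is finite, since it consists of critical values of
$p$ on a smooth quadric. Let $\varphi_{p,a}$ be the square-free polynomial
with these roots. Let $v(p,a)$ be the number of its roots in $\F$ that are
smaller than every real number. Sturm's theorem computes this number.

\begin{definition}\label{def:good}
The centre $a$ is \emph{T-good} if $p$ is injective on $\Delta(p,a)$, and
\emph{bad} otherwise. The set of bad centres in $\R^n$ is denoted by $B(p)$.
\end{definition}

In \cite{NV} only the points of $\Delta(p,a)$ with
$\partial p/\partial x_n\neq0$ are kept. We keep all of them, so that the
definition does not depend on the coordinates. The two conventions give the
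same walls whenever $p$ depends on $x_n$ (Remark~\ref{rem:convention}). With
our convention, the criterion of \cite[Theorem 5.1]{NV} reads as follows.

\begin{proposition}\label{prop:criterion}
If $a\in\R^n$ is T-good, then $p$ is lower-bounded if and only if $v(p,a)=0$.
\end{proposition}

\begin{proof}
If $p$ is not lower-bounded, its minimum on the ball $\varpi Q(x-a)\leq1$ in
$\F^n$ is below every real number. It is therefore not a critical value, and a
minimizer lies in $\Delta(p,a)$. Conversely, let $x\in\Delta(p,a)$ with
$p(x)\in\F$. The conjugate point has the same value, so $x\in\F^n$ by
T-goodness. By the transfer principle, a lower bound for $p$ on $\R^n$ is also
a lower bound for $p(x)$.
\end{proof}

\subsection{Double tangencies}
Let $\D\subset\C^{3n}$ be the locally closed set of triples $(a,x,y)$ with
\begin{gather*}
x\neq y,\qquad p(x)=p(y),\qquad \rho:=Q(x-a)=Q(y-a)\neq0,\\
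\nabla p(x)=\lambda(x-a),\qquad \nabla p(y)=\lambda'(y-a),\qquad
\lambda\lambda'\neq0 .
\end{gather*}
Here $\rho,\lambda,\lambda'$ are regular functions on $\D$. The element
$1/\varpi$ is transcendental over $\C$. Hence, by quantifier elimination for
algebraically closed fields, \emph{$a$ is bad if and only if $\rho$ takes
infinitely many values on the fibre of $\D$ over $a$}.

On any variety on which $\nabla p(x)=\lambda(x-a)$ and $\rho=Q(x-a)$, the
chain rule gives
\begin{equation}\label{eq:envelope}
d\big(p(x)\big)=\lambda\big(\tfrac12\,d\rho+\langle x-a,da\rangle\big).
\end{equation}
In particular, on the fibre of $\D$ over $a$, the function $p(x)$ takes
infinitely many values exactly when $\rho$ does. This is the description by
level sets given in the introduction.

Let $H\subset\C^n$ be an irreducible variety. An irreducible component $W$ of
$\{(a,x,y)\in\D\mid a\in H\}$ is a \emph{dominant component over $H$} if
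$(a,\rho)\colon W\to H\times\C$ is dominant. A proper closed subset of
$H\times\C$ has a finite fibre over a generic point of $H$. So a generic point
of $H$ is bad if a dominant component exists, and is T-good otherwise.

\begin{definition}
A \emph{wall} of $p$ is an irreducible hypersurface $H\subset\C^n$ in which
$B(p)\cap H$ is dense. A \emph{mirror} of $p$ is a real affine hyperplane,
identified with its complexification, whose reflection preserves $p$.
\end{definition}

A wall has dense real points, so it has a real irreducible equation $h$, and
$Q(\nabla h)$ does not vanish identically on it. We write $T_a$ for the affine
tangent hyperplane at a smooth point $a$. For generic $a\in H$, the reflection
in $T_a$ is defined:
\[
R_ax=x-2\,\frac{\langle x-a,N\rangle}{Q(N)}\,N,\qquad N=\nabla h(a).
\]

\section{Properties of walls}\label{sec:walls}

\subsection{The reflection law}
The tangent line of a symmetry set is the perpendicular bisector of the two
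points of contact \cite{BGG}. The next lemma is a version of this classical
fact in which the radius varies independently of the centre.

\begin{lemma}\label{lem:law}
Let $W$ be a dominant component over an irreducible variety $H$. At a generic
point of $W$ we have $\lambda=\lambda'$, and $x-y$ is normal to $H$ at $a$. In
particular $H\neq\C^n$, so $B(p)$ is not dense in $\C^n$. If $H$ is a wall,
then $y=R_ax$.
\end{lemma}

\begin{proof}
Subtracting the identities \eqref{eq:envelope} for $x$ and $y$ gives
\[
\tfrac12(\lambda-\lambda')\,d\rho
+\big\langle\lambda(x-a)-\lambda'(y-a),da\big\rangle=0 .
\]
At a generic point, $(a,\rho)$ is a submersion to $H\times\C$. Hence
$\lambda=\lambda'$, and the nonzero vector $x-y$ is normal to $H$. If $H$ is a
wall, $x-y$ is a multiple of $N$. Then $Q(x-a)=Q(y-a)$ says that
$(x+y)/2\in T_a$.
\end{proof}

\begin{lemma}\label{lem:dominant}
Let $W$ be a dominant component over a wall $H$. Then $\dim W=n$, the map
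$(x,\lambda)$ is generically injective on $W$, and the two maps
$x,y\colon W\to\C^n$ are dominant.
\end{lemma}

\begin{proof}
Generically, $(x,\lambda)$ determines $a=x-\nabla p(x)/\lambda$ and $y=R_ax$.
It satisfies $h(x-\nabla p(x)/\lambda)=0$. This equation is nontrivial, as one
sees by letting $\lambda\to\infty$. So $\dim W\leq n$, and equality holds
because $W$ dominates $H\times\C$.

Suppose that $x$ is not dominant. Then $\lambda$ takes infinitely many values
on the fibre of $x$ through a generic point $(a,x,y)$ of $W$. The line through
$x$ and $a$ therefore lies in $H$, and hence in $T_a$. This gives $y=R_ax=x$,
a contradiction. The same argument applies to $y$.
\end{proof}

\begin{remark}\label{rem:convention}
A centre that is not T-good in the sense of \cite{NV} is bad in our sense.
Conversely, assume $\partial p/\partial x_n\not\equiv0$. By
Lemma~\ref{lem:dominant}, this derivative is nonzero at both $x$ and $y$ on a
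dense open subset of $W$. So a generic point of a wall is not T-good in the
sense of \cite{NV} either. Theorems~\ref{thm:plane}, \ref{thm:growth}
and~\ref{thm:curved} therefore hold under both conventions.
\end{remark}

\subsection{Flat walls}

\begin{proposition}\label{prop:flat}
A wall that is a hyperplane is a mirror.
\end{proposition}

\begin{proof}
The reflection $R=R_a$ does not depend on $a$. By Lemmas~\ref{lem:law}
and~\ref{lem:dominant}, $p(Rx)=p(x)$ for a dense set of points $x$.
\end{proof}

Conversely, let $M$ be a mirror with reflection $R$. Choose Euclidean
coordinates with $M=\{x_n=0\}$. Then $\partial p/\partial x_n=x_n\Lambda$ for
a polynomial $\Lambda$. Whenever $x_n\,\Lambda(x)\,Q(\nabla p(x))\neq0$, we
have
\begin{equation}\label{eq:mirror}
a(x):=x-\nabla p(x)/\Lambda(x)\in M
\qquad\text{and}\qquad (a(x),x,Rx)\in\D .
\end{equation}

The next example shows that a proof of flatness must use that $p$ is a
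polynomial.

\begin{example}\label{ex:rational}
Take the rational function $r=Q(x)-x_1^2/x_2$ and a centre $a=(s,-s^2/2)$ with
$s\in\R$. On the line $x_1=sx_2$ we have $\nabla r=2(x-a)$ and
$r=Q(x-a)-Q(a)$. A large circle about $a$ meets this line in two tangency
points with equal values. Thus a whole parabola consists of bad centres. The
level curves of $r$ are classical anallagmatic cubics.
\end{example}

\section{Walls in two variables}\label{sec:plane}

In this section $n=2$. We call $p$ \emph{special} if it is a polynomial in a
real linear form, or in $Q(x-c)$ for some $c\in\R^2$.

\subsection{The normal line map}
Let $\check\PP^2$ be the plane of lines in $\PP^2=\PP^2(\C)$. Define a
rational map and a polynomial by
\[
\nu\colon\PP^2\dashrightarrow\check\PP^2,\quad x\mapsto x+\C\,\nabla p(x),
\qquad\qquad q=Q(\nabla p).
\]

\begin{lemma}\label{lem:nu}
If $p$ is not special, then $\nu$ is dominant, and $p,q$ are algebraically
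independent.
\end{lemma}

\begin{proof}
Suppose that $\nu$ is not dominant. Since $x\in\nu(x)$, the closure of its
image is a curve $Y$, and the fibre over a generic $\ell\in Y$ is dense in
$\ell$. So $\nabla p$ is parallel to $\ell$ all along $\ell$. If
$\deg Y\geq2$, a generic point lies on two such lines and is critical, which
is absurd. Hence $Y$ is the pencil of lines through one point of $\PP^2$, and
this point is real because $p$ is. Then $p$ is invariant under the
translations in one direction or under the rotations about one point, so it is
special.

If $p$ and $q$ are dependent, then $\nabla q=2(\nabla^2p)\nabla p$ is parallel
to $\nabla p$. The integral curves of $\nabla p$ are then straight and $\nu$
is constant on them, so $\nu$ is not dominant.
\end{proof}

\subsection{Rigidity of walls}

\begin{theorem}\label{thm:plane}
Let $p\in\R[x_1,x_2]$ be non-constant.
\begin{itemize}
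\item[\rm(i)] Every wall of $p$ is a mirror.
\item[\rm(ii)] If $p$ is not special, then it has finitely many mirrors, and
$B(p)$ differs from their union in $\R^2$ by a finite set.
\end{itemize}
\end{theorem}

\begin{proof}
We first settle the special cases. If $p=g(x_1)$, then $\Delta(p,a)$ consists
of the two points $a\pm(\varpi^{-1/2},0)$. So $a$ is bad exactly when $g$ is
symmetric about $a_1$. A non-constant univariate polynomial is symmetric about
at most one point, since it is not periodic. If $p=g(Q(x-c))$ and $a\neq c$ is
real, then $\Delta(p,a)$ consists of two points of the line through $a$ and
$c$. On this line $p$ is symmetric about $c$, hence not about $a$, and $a$ is
T-good. In both cases (i) holds.

From now on $p$ is not special. By Proposition~\ref{prop:flat}, it suffices
for (i) to rule out a wall $H$ that is not a line. Assume that there is one.
Its dual curve $H^\vee\subset\check\PP^2$ is irreducible and is not a line. In
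particular, only finitely many tangents of $H$ pass through a given point of
$\PP^2$.

Let $\widetilde H$ be the smooth projective model of $H$. Let
$S\subset\widetilde H\times\PP^2$ be the closure of the image, under $(a,x)$,
of the union of \emph{all} dominant components over $H$. By
Lemma~\ref{lem:dominant}, each component of $S$ is a surface that dominates
both factors. Let $C_a\subset\PP^2$ be the fibre of $S$ over a generic
$a\in H$. It is a curve, and any dense open subset of $S$ fixed in advance
meets it in a dense subset.

Exchanging $x$ and $y$ permutes the dominant components. On each of them
$q(x)=\lambda^2\rho=q(y)$. So Lemma~\ref{lem:law} gives $R_aC_a=C_a$ and
$T_a\not\subset C_a$. It also gives, for generic $x\in C_a$,
\begin{equation}\label{eq:invariance}
a\in\nu(x),\qquad \nu(R_ax)=R_a\nu(x),\qquad p(R_ax)=p(x),\qquad q(R_ax)=q(x).
\end{equation}
We reach a contradiction through four claims. A fifth one yields (ii).

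\medskip
{\bf Claim 1:} \emph{The generic fibre of $S\to\PP^2$ is a single point.}

Let $E_1,\dots,E_r\subset\PP^2$ be the irreducible curves that $\nu$ maps
dominantly to $H^\vee$. The line at infinity may be one of them. By
Lemma~\ref{lem:nu}, $\C(x_1,x_2)$ is a finite extension of $\C(p,q)$. So the
residue field $\C(E_j)$ of the valuation $\operatorname{ord}_{E_j}$ is
algebraic over the residue field of its restriction to $\C(p,q)$. We can
therefore fix $f_j\in\C(p,q)$ that is regular at the generic point of $E_j$
and non-constant on $E_j$.

Let $a\in H$ be generic, and let $a^\vee\subset\check\PP^2$ be the pencil of
lines through $a$. The following properties hold.
\begin{itemize}
\item[(a)] The point $a$ is not a flex, and the projective line $T_a$ contains
no indeterminacy point of $\nu$.
\item[(b)] The curve $H^\vee$ is smooth at $T_a$. By biduality, its tangent
line there is $a^\vee$.
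\item[(c)] Every point $x^*$ with $\nu(x^*)=T_a$ is a generic point of some
$E_j$. So there are analytic coordinates $(u,\tau)$ centred at $x^*$ and
$(u,\eta)$ centred at $T_a$, and an integer $k\geq1$, such that
\[
E_j=\{\tau=0\},\qquad H^\vee=\{\eta=0\},\qquad \nu(u,\tau)=(u,\tau^k).
\]
Moreover $f_j$ is holomorphic at $x^*$, and $\partial_uf_j(x^*)\neq0$.
\end{itemize}

Suppose that the claim is false. Then $S\times_{\PP^2}S$ has a component that
dominates $\PP^2$ and whose generic point $(a,b,x)$ has $a\neq b$. There
$\nu(x)$ is the line $\overline{ab}$. Since $\nu$ is dominant, this component
dominates $H\times H$. So for generic $a$ there are points $b_m\neq a$ of $H$
and $x^m\in C_a\cap C_{b_m}$ with $b_m\to a$ and $\nu(x^m)=\overline{ab_m}$.
Pass to a subsequence so that $x^m\to x^*\in\PP^2$. Then $x^*\in T_a$, and
$\nu(x^*)=T_a$ by (a). We use the coordinates of (c).

Because $a$ is not a flex, the surface $\{(b,\ell)\mid b\in H\cap\ell\}$ is,
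near $(a,T_a)$, the double cover $\theta^2=\eta$ of $\check\PP^2$. Hence the
germ of $J=\{(b,x)\mid b\in H\cap\nu(x)\}$ at $(a,x^*)$ is
\[
\{(u,\tau,\theta)\mid\theta^2=\tau^k\}.
\]
The germ of $S$ at $(a,x^*)$ is a nonempty union of components of this germ.
If $k$ is odd, there is only one component. If $k$ is even, there are two, and
each projects injectively to the $x$-plane. But $S$ contains the distinct
points $(a,x^m)$ and $(b_m,x^m)$. In either case $S=J$ near $(a,x^*)$, and so
$C_a=\nu^{-1}(a^\vee)$ near $x^*$.

Consider the function
\[
\bar f(u,\eta)=\frac1k\sum_{\tau^k=\eta}f_j(u,\tau),
\]
with roots counted with multiplicity. It is holomorphic near $T_a$, and
$\bar f(u,0)=f_j(u,0)$. The reflection $R_a$ fixes $x^*\in T_a$. Let
$\ell\in a^\vee$ be close to $T_a$. By \eqref{eq:invariance} and continuity,
$R_a$ maps the fibre of $\nu$ over $\ell$ near $x^*$ bijectively onto the
fibre over $R_a\ell$ near $x^*$, and it preserves $f_j$ there. Therefore
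$\bar f(R_a\ell)=\bar f(\ell)$.

So $\bar f$ restricted to $a^\vee$ is an even function of the slope of $\ell$
relative to $T_a$, and its derivative at $T_a$ is zero. By (b), the derivative
of $\bar f$ along $H^\vee$ at $T_a$ is zero too. This says that
$\partial_uf_j(x^*)=0$, contrary to (c).

\medskip
{\bf Claim 2:} \emph{The curves $C_a$ form a pencil spanned by two real linear
combinations of $1,x_1,x_2,Q(x)$.}

By Claim 1, $S$ is the graph of a dominant rational map
$\PP^2\dashrightarrow\widetilde H$. By L\"uroth's theorem,
$\widetilde H\cong\PP^1$. Let $s$ be a coordinate on it, write $a=a(s)$, and
put $K=\C(s)$. The affine part of $S$ has an irreducible equation
\[
f=f^{(0)}(x)+s f^{(1)}(x).
\]
The involution $R_a$ is defined over $K$ and preserves $C_a$, so
$f\circ R_a=\pm f$. The sign is $+$ because $T_a\not\subset C_a$. The
invariants of $R_a$ in $K[x_1,x_2]$ are generated by $\langle a'(s),x\rangle$
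and $Q(x)-2\langle a,x\rangle$.

Introduce a variable $x_0$ and put $X=(x_0,x_1,x_2)$. We obtain
$F(s,Q(x),x)=e(s)f$, where $e\in K^*$ and $F(s,X)$ is a polynomial over $K$ in
the two linear forms
\[
\langle a'(s),x\rangle\qquad\text{and}\qquad x_0-2\langle a,x\rangle .
\]
Both forms vanish at $P(s)=(2\langle a,N\rangle,N_1,N_2)$. So $F(s,\cdot)$ is
invariant under translations in the direction $P(s)$. The map
$s\mapsto[P(s)]$ extends to $\PP^1$, and it parametrizes $H^\vee$ up to a
projective transformation. We choose $e$ so that the coefficients of $F$ are
elements of $\C[s]$ with no common factor. Then $e\in\C[s]$.

A nonzero polynomial that is invariant under the translations in some
direction is not divisible by $x_0-Q(x)$. Indeed, each of its irreducible
factors is invariant, and $x_0-Q(x)$ is invariant in no direction. Applying
this to $F(s_0,\cdot)$ for each $s_0\in\C$ shows that $e$ has no zero, so $e$
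is constant. Applying it to the leading coefficient of $F$ in $s$, which is
invariant in the direction $[P(\infty)]$, then shows that $\deg_sF=1$.

We finish with Bertini's classical argument on singular points in a pencil.
Let $G=G_0(X)+sG_1(X)$ be the homogeneous part of $F$ of highest degree $m$ in
$X$. For generic $s$, it is a product of $m$ linear forms vanishing at $P(s)$.
If $m\geq2$, then
\[
G(s,P(s))=0\qquad\text{and}\qquad\nabla_XG(s,P(s))=0 .
\]
Differentiating the first identity in $s$ gives $G_1(P(s))\equiv0$, and hence
$G_0(P(s))\equiv0$. The union of lines $G(s,\cdot)=0$ then contains the whole
curve parametrized by $P$. This is impossible, since $H^\vee$ is not a line.
So $m=1$. Finally, complex conjugation permutes the dominant components, so
the pencil has real generators.

\medskip
{\bf Claim 3:} \emph{The pencil does not consist of lines.}

Suppose that it does. The line $C_a$ is invariant under $R_a$ and differs from
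$T_a$, so it is perpendicular to $T_a$. The tangents of $H$ are not all
parallel, so the base point of the pencil lies in $\R^2$. Take it as the
origin. Then $a=a(x)$ is a rational map, homogeneous of degree $0$, with
$\langle x,da\rangle=0$. Hence the rational function
$\sigma(x)=\langle a(x),x\rangle$ is homogeneous of degree $1$ and satisfies
$\nabla\sigma=a$. In particular $\sigma\neq0$.

Let $p_j$ be the nonzero homogeneous part of $p$ of least degree $j\geq1$. The
part of degree $j-1$ of the identity $\det(\nabla p,x-a)=0$ is
$\det(\nabla p_j,\nabla\sigma)=0$. Write $\nabla p_j=\mu\nabla\sigma$. Euler's
identity gives $jp_j=\mu\sigma$, and so $\nabla(p_j/\sigma^j)=0$. Thus
$\sigma^j$ is a polynomial, and $\sigma$ is a linear form. Then
$a=\nabla\sigma$ is constant, which is absurd.

\medskip
{\bf Claim 4:} \emph{The generic member of the pencil is not a circle.}

Suppose that it is. The centre of $C_a$ is fixed by $R_a$, so it lies on
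$T_a$. Hence the circles are not concentric. After a real isometry and a
change of the coordinate $s$, the pencil is $Q(x)-2sx_1+c=0$ with $c\in\R$.
Use the coordinates $z=x_1+ix_2$ and $w=x_1-ix_2$, and write
$a=(\alpha(s),\beta(s))$ in them. Then $C_a$ is the curve
$(z-s)(w-s)=s^2-c$, and
\[
R_a(z,w)=\big(s+\kappa(w-s),\ s+\kappa^{-1}(z-s)\big),
\qquad\kappa=\alpha'/\beta' .
\]
The rational function $\kappa(s)$ is non-constant, because $H$ is not a line.

Since $p$ is real, it has the same degree $k\geq1$ in $z$ and in $w$. Let
$A(w)$ be the coefficient of $z^k$, so that $\deg A\leq k$. The coefficient of
$w^k$ is $\bar A(z)$, where $\bar A$ has the conjugate coefficients. Let
$z\to\infty$ on $C_a$, so that $w\to s$. Dividing the identity $p=p\circ R_a$
by $z^k$ gives, in the limit,
\[
\kappa(s)^k=\bar A(s)/A(s).
\]
Thus $\kappa$ is finite at $s=\infty$, and it must have a pole $s_0\in\C$.
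Then $(s-s_0)^k$ divides $A$. As $\deg A\leq k$, the polynomial $A$ is a
constant multiple of $(s-s_0)^k$.

The condition $a\in\nu(x)$ on $C_a$ reads
$(z-\alpha)\,\partial_zp=(w-\beta)\,\partial_wp$. In the same limit it becomes
$kA(s)=(s-\beta(s))A'(s)$. This forces $\beta\equiv s_0$, so $H$ is a line,
contrary to our assumption.

Claims 2--4 are incompatible, and (i) is proved.

\medskip
{\bf Claim 5:} \emph{Every mirror $M$ of the non-special polynomial $p$ is a
wall.}

We use \eqref{eq:mirror}. Here $\Lambda\not\equiv0$, and $a(x)$ is
non-constant because $a(x)\in\nu(x)$ and $\nu$ is dominant. It suffices to
show that $(a,\rho)\colon\C^2\dashrightarrow M\times\C$ is dominant, where
$\rho=q/\Lambda^2\not\equiv0$. If it is not, then $\rho$ is a nonzero constant
on each component of a generic fibre of $a$. Such a component is dense in a
circle centred on $M$, and $p$ is constant on it by \eqref{eq:envelope}. Two
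circles with distinct centres on $M$ meet in $\C^2$: the difference of their
equations determines $x_1$, and one then solves for $x_2$. So $p$ takes a
single value on a dense set, a contradiction.

By Lemma~\ref{lem:law}, the closure of $B(p)$ is a finite union of walls and
points. The walls are exactly the mirrors, and all but finitely many points of
a wall are bad. This proves (ii).
\end{proof}

\begin{corollary}\label{cor:finite}
Suppose that $p\in\R[x_1,x_2]$ has no mirror. For all but finitely many
$a\in\R^2$, the following hold.
\begin{itemize}
\item[\rm(i)] $p$ is lower-bounded if and only if $v(p,a)=0$.
\item[\rm(ii)] If $p$ is not lower-bounded, it has a unique minimizer on every
sufficiently large closed disc about $a$.
\end{itemize}
\end{corollary}

\begin{proof}
Special polynomials have mirrors, so $B(p)$ is finite. Let $a\notin B(p)$.
Part (i) is Proposition~\ref{prop:criterion}. In (ii), the minimum on a large
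disc is below all real critical values. Two distinct minimizers would give a
point of $\D$ over $a$, and this happens for only finitely many radii.
\end{proof}

\begin{example}\label{ex:sporadic}
The finite exceptional set can contain any prescribed finite set
$Z\subset\R^2$. Rotate so that the points of $Z$ have distinct second
coordinates. Choose $u\in\R[x_2]$ with $u\equiv a_1$ modulo $(x_2-a_2)^2$ for
every $a\in Z$, and put
\[
p=(x_1-u(x_2))^2+x_1^k(x_1+x_2)^{k+1}\prod_{a\in Z}(x_2-a_2)^2 .
\]
For $a\in Z$ we have $\nabla p=2(x-a)$ and $p=Q(x-a)$ on the line $x_2=a_2$,
so $a$ is bad. For large $k$, the leading form of $p$ vanishes on three lines
with three different multiplicities. No linear reflection preserves each of
these lines, so $p$ has no mirror.
\end{example}

\section{Walls under a growth condition}\label{sec:growth}

We return to arbitrary $n\geq2$ and consider the condition
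\[
(\mathcal G)\qquad
\|\nabla p(x)\|/\|x\|\to\infty\quad\text{as }\|x\|\to\infty\text{ in }\C^n .
\]
It holds if $\deg p\geq3$ and the gradient of the leading form of $p$ vanishes
only at the origin of $\C^n$. Under $(\mathcal G)$, the polynomial map
\[
\Psi\colon\C^{n+1}\to\C^{n+1},\qquad
\Psi(x,\lambda)=(\lambda x-\nabla p(x),\lambda),
\]
is proper, and hence finite. The equation $\nabla p(x)=\lambda(x-a)$ is
equivalent to $\Psi(x,\lambda)=(\lambda a,\lambda)$.

\begin{theorem}\label{thm:growth}
Assume $(\mathcal G)$. Then the walls of $p$ are exactly its mirrors. In
particular, if $p$ has no mirror, the closure of $B(p)$ has codimension at
least two.
\end{theorem}

\begin{proof}
Suppose that a wall $H$ is not a hyperplane, and let $W$ be a dominant
component over it. By Lemma~\ref{lem:dominant} and the finiteness of $\Psi$,
the map $(a,\lambda)\colon W\to H\times\C^*$ is dominant. So there is a dense
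open set $U\subset H\times\C^*$ such that, for each $(a,\lambda)\in U$, the
reflection $R_a$ is defined and some $x$ satisfies
\begin{equation}\label{eq:pair}
x\neq R_ax,\qquad\Psi(x,\lambda)=\Psi(R_ax,\lambda)=(\lambda a,\lambda).
\end{equation}
Let $L$ be the intersection of the hyperplanes $T_a$ over all smooth points
$a\in H$. It is an affine subspace, possibly empty. Put
\[
\Sigma=\big\{(c,\lambda)\in L\times\C\mid
\det(\lambda I-\nabla^2p(c))=0\big\}.
\]

{\bf Claim 1:} \emph{Let $\omega\in\C^{n+1}$. Suppose that for generic
$a\in H$ there are $(a_m,\lambda_m)\in U$ with $T_{a_m}=T_a$ and
$(\lambda_ma_m,\lambda_m)\to\omega$. Then $\omega\in\Psi(\Sigma)$.}

Let $\lambda_*=\lim\lambda_m$, which is the last coordinate of $\omega$.
Choose $x^m$ as in \eqref{eq:pair}. By properness, a subsequence converges to
a point $c$, and $R_ax^m\to c':=R_ac$. Both $(c,\lambda_*)$ and
$(c',\lambda_*)$ lie in the finite set $\Psi^{-1}(\omega)$. So one pair
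$(c,c')$ occurs for a dense set of points $a$.

If $c\neq c'$, then $H$ lies in the hyperplane $Q(a-c)=Q(a-c')$, which we have
excluded. Hence $c=c'$. So $c\in T_a$ for a dense set of $a$, and $c\in L$.
Since $x^m\neq R_ax^m$, the map $\Psi$ is not injective near $(c,\lambda_*)$.
Its Jacobian therefore vanishes there, that is, $(c,\lambda_*)\in\Sigma$.

\medskip
{\bf Claim 2:} \emph{Every wall is a mirror.}

Apply Claim 1 with $a_m=a$ and $\lambda_m\to0$. It shows that
$L\neq\emptyset$. For $b\in L$, the vector field $a\mapsto a-b$ is tangent to
$H$. So $H$ is a cone with vertex $b$, and $T_{b+\varepsilon(a-b)}=T_a$ for
$\varepsilon\neq0$.

For all but finitely many $\lambda$, the open set
$U_\lambda=\{a\mid(a,\lambda)\in U\}$ is dense in $H$. Fix such a $\lambda$.
If $a\in U_\lambda$, then $b+\varepsilon(a-b)\in U_\lambda$ for all but
finitely many $\varepsilon$. Letting $\varepsilon\to0$ in Claim 1 gives
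$(\lambda b,\lambda)\in\Psi(\Sigma)$. These points form a set of dimension
$\dim L+1$. But $\dim\Sigma=\dim L$, because a matrix has finitely many
eigenvalues. This contradiction shows that every wall is a hyperplane, and
Proposition~\ref{prop:flat} applies.

\medskip
{\bf Claim 3:} \emph{Every mirror $M$ is a wall.}

In the notation of \eqref{eq:mirror}, the map $\psi(x)=\Psi(x,\Lambda(x))$
sends $\C^n$ to $M\times\C$. It is finite, and hence surjective. Let $Y$ be
the union of $M$ and the critical fibres of $p$. Then $\psi(Y)$ is a proper
closed subset of $M\times\C$. For generic $a\in M$, the line
$\{(\lambda a,\lambda)\mid\lambda\in\C\}$ is therefore not contained in
$\psi(Y)$. Choose an irreducible curve $C$ that $\psi$ maps onto this line.
Then $C\not\subset Y$.

On $C$ we have $\nabla p=\Lambda\cdot(x-a)$. Since $\Lambda$ has a zero on
$C$, the curve contains a critical point of $p$. If $Q(x-a)$ were constant on
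$C$, then so would be $p$ by \eqref{eq:envelope}, and $C$ would lie in $Y$.
Hence $Q(x-a)$ takes infinitely many values on $C\setminus Y$. By
\eqref{eq:mirror}, $a$ is bad.
\end{proof}

\section{Curved walls in three or more variables}\label{sec:curved}

Claim 2 in the proof of Theorem~\ref{thm:plane} lifts the problem to the
paraboloid $x_0=Q(x)$. There it rules out a pencil of cones of degree at least
two with a moving vertex. In more variables, moving vertices occur in the
polynomials with vanishing Hessian of Gordan and Noether \cite{GN} and Perazzo
\cite{Perazzo}. Both constructions below have the form $p=F(Q(x),x)$ with $F$
of their type. We verify them directly.

\begin{theorem}\label{thm:curved}
Let $n\geq3$, and let $\gamma=(\gamma_1,\gamma_2)$ be a real polynomial map of
degree $m$ from the line to the plane, whose image is not contained in a line.
For an even integer $d>2m$, put
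\[
p=(x_1-\gamma_1(x_3))^2+(x_2-\gamma_2(x_3))^2+\sum_{j=3}^n(x_j^d+jx_j).
\]
Then the following hold.
\begin{itemize}
\item[\rm(i)] The cylinder $\gamma(\C)\times\C^{n-2}$ is a wall of $p$.
\item[\rm(ii)] $p$ is coercive on $\R^n$, and the identity is the only
isometry of $\R^n$ that preserves it.
\item[\rm(iii)] There is $c>0$ such that $\|\nabla p(x)\|\geq c\|x\|$ for all
sufficiently large $x\in\C^n$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $z=(x_3,\dots,x_n)$ and $u=(x_1,x_2)-\gamma(x_3)$, so that
$p=Q(u)+g(z)$.

(i) Let $a\in\R^n$ satisfy $(a_1,a_2)=\gamma(s)$, where $s\in\R$ and
$\gamma'(s)\neq0$. Set $x_3=s$. For each $j\geq4$, fix a real root $x_j$ of
$d\,x_j^{d-1}+j=2(x_j-a_j)$. The system $\nabla p(x)=2(x-a)$ then reduces to
the single equation
\[
2\langle u,\gamma'(s)\rangle=d\,s^{d-1}+3-2(s-a_3).
\]
This defines a real line in the $u$-plane. On it, both $p$ and $Q(x-a)$ differ
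from $Q(u)$ by constants. Every large value of $Q(u)$ is taken twice on the
line, so $a$ is bad. Such centres are dense in the cylinder.

(ii) Coercivity follows from that of $g$. The real zero set of the leading
form of $p$ is $\R^2\times\{0\}$. So an isometry preserving $p$ is the product
of an isometry of $\R^2$ and one of $\R^{n-2}$.

The second factor preserves $g=\min_{x_1,x_2}p$. Its linear part permutes the
maximizers $\pm e_j$ of $\sum x_j^d$ on the unit sphere. The terms of degree
$d-1$ show that its translation part is zero, and the linear terms then show
that it is the identity. The first factor must now fix every point
$\gamma(s)$, so it is the identity as well.

(iii) We have
$\nabla p=\big(2u,\ \nabla g(z)-2\langle u,\gamma'(x_3)\rangle e_3\big)$ and
$\|x\|=O(1+\|u\|+\|z\|^m)$. If $\|u\|\geq\|z\|^m$, the first block gives the
bound. Otherwise $z$ is large, and
$\langle u,\gamma'(x_3)\rangle=O(\|z\|^{2m-1})$. Since $\|\nabla g(z)\|$ has
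order $\|z\|^{d-1}$ and $d>2m$, the second block has norm at least $\|z\|^m$.
\end{proof}

On a curved wall, the criterion of Proposition~\ref{prop:criterion} can really
fail.

\begin{example}\label{ex:cone}
In three variables, consider the coercive sextic
\[
p=x_1+x_2Q+x_3Q^2+Q^3,\qquad Q=Q(x).
\]
Let $a=\tau(1,s,s^2)$ with $s\in\R$ and $\tau>0$. These centres fill an open
part of one half of the cone $a_1a_3=a_2^2$. We have
$\nabla p=(1,Q,Q^2)+2(x_2+2Qx_3+3Q^2)\,x$. On the complex conic
\[
C:\qquad Q(x)=s,\qquad x_2+2sx_3+3s^2=-\frac1{2\tau},
\]
this gives
\[
\nabla p=-\frac{x-a}{\tau},\qquad p=s^3+\frac{s+Q(a)-Q(x-a)}{2\tau}.
\]

The conic is a circle or a pair of isotropic lines, in a real plane with
normal $(0,1,2s)$. So $\langle a,x\rangle$ and $x_3$ are non-constant on each
of its components. Hence $C$ has a point over $\Fbar$ with $Q(x-a)=1/\varpi$,
and $\partial p/\partial x_3\neq0$ there. The value of $p$ at this point lies
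in $\F$ and is below every real number. Thus $v(p,a)\geq1$, also with the
convention of \cite{NV}, although $p$ is lower-bounded. By
Proposition~\ref{prop:criterion} these centres are bad, so the cone is a wall.

No symmetry accounts for this wall. The Laplacian of $p$ is
$42Q^2+28Qx_3+10x_2$, and its Laplacian is $840(Q+x_3/3)$. An isometry
preserving $p$ therefore preserves $Q+x_3/3$ and $10x_2-\frac{14}{3}x_3^2$.
The first function shows that it fixes $(0,0,-1/6)$. The Hessian and the
gradient of the second at this point show that its linear part preserves the
line $\R e_3$ and fixes $(0,10,14/9)$. So it fixes $e_2$ and $e_3$. The only
nontrivial candidate is $x_1\mapsto-x_1$, which does not preserve $p$.
\end{example}

\section*{Conclusions and Discussion}

Reflection symmetry accounts for all failures of T-goodness in codimension one
in two settings: for every polynomial in the plane, and in every dimension
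when the complex gradient grows faster than linearly. The first statement
fails for rational functions and in three variables. The second fails for
gradients of linear growth. Example~\ref{ex:cone} shows that without the
T-goodness test of \cite{NV}, the Sturm count can be wrong on a hypersurface
of centres even when the input has no symmetry.

Two questions remain open here. We have not classified the walls for $n\geq3$
when $(\mathcal G)$ fails. All our examples are cones or cylinders, and we do
not know whether every wall is covered by lines. In the plane, we have not
determined the largest possible number of isolated bad centres of a polynomial
of given degree.

\end{document}
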